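# Sharp horizon and accuracy thresholds for receding-horizon quadratic control of large Gaussian linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which combinations of prediction horizon, modeling error, and terminal matrix error make nominal receding-horizon linear quadratic (LQ) control near-optimal for a typical large system. The state matrix has independent Gaussian entries and limiting spectral radius $g>1$, the number of inputs is fixed, the input matrix has orthonormal columns, the stage weights are well conditioned, and the state dimension tends to infinity. Errors are measured on the exponential scale. Away from explicit thresholds, and with probability tending to one, either the worst-case relative performance gap vanishes or some admissible controller is destabilizing. Without a terminal cost, the critical horizon is asymptotically the number of unstable modes per input. This same horizon is the least tolerant of errors in an approximately optimal terminal matrix, so short and long horizons can both succeed while intermediate ones fail. For sufficiently accurate models, the controllability index is asymptotically the exact threshold beyond which every terminal matrix is near-optimal.

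**Index Terms:** Receding horizon control, model predictive control, controllability index, random matrices.

## I. Introduction

A receding-horizon control (RHC) law is specified by a model, a terminal cost, and a prediction horizon $N$. The first two are rarely exact, and the designer must choose $N$ accordingly. Shi, Tsiamis, and De Schutter [1] studied this choice in the LQ setting. From an upper bound on the performance gap they drew two suggestions: the horizon should often be either one or infinite, and a horizon beyond the controllability index can replace an infinite one. Their simulations on random systems support both.

An upper bound cannot show that a horizon is too short or that an error is too large. Moreover, the bound in [1] decays on the time scale $\|P_\star\|$, where $P_\star$ solves the Riccati equation. We show that $\|P_\star\|$ is exponential in the controllability index for unstable Gaussian systems with few inputs. That decay rate therefore cannot explain the rapid convergence seen in the simulations.

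This paper finds the actual thresholds for such systems. Let the $n\times n$ state matrix have independent $\mathcal N(0,g^2/n)$ entries, with $g>1$ and the number $m$ of inputs fixed. The controllability index is $\kappa=\lceil n/m\rceil$. Define
$$
\alpha_\star=1-g^{-2},\qquad \varphi(\alpha)=\int_\alpha^{\alpha_\star}\log\big(g\sqrt{1-a}\big)\,da,\quad 0\le\alpha\le1. \tag{1}
$$
By the circular law, $\alpha_\star$ is the limiting fraction of unstable eigenvalues. The function $\varphi$ decreases from $\varphi(0)=\log g-\alpha_\star/2$ to $\varphi(\alpha_\star)=0$, and then increases to $\varphi(1)=1/(2g^2)$.

*Related work:* Sufficient horizons for exact models follow from cost controllability [2], [3] or from convergence of Riccati iterations [4], [5]. Exact worst-case sensitivities of finite-horizon LQ control over norm-bounded classes of systems were recently obtained in [6]. Modeling errors at an infinite horizon are treated in [7], [8]. The closest work is [1], which considers all three design parameters. To our knowledge, matching conditions for near-optimality and instability as the dimension grows have not been obtained.

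Examples in [9], [10] show that stabilization can require exponentially accurate models. The product of the unstable eigenvalues governs related robustness limits in networked control [11], [12], and our threshold for the modeling error is the one these results suggest. The main novelty concerns the horizon and the terminal matrix.

*Contribution:* Under Assumption 1 below, as $n\to\infty$ and $N/\kappa\to\alpha$, we prove the following.

1. The tolerable modeling error is $e^{-\varphi(0)\kappa+o(n)}$ at every horizon.
2. When the modeling error is below this threshold, the terminal matrix $P$ obeys the table below.
3. Both suggestions of [1] consequently have sharp counterparts for the true worst-case performance. Intermediate horizons are the most fragile, and the terminal matrix becomes irrelevant at the controllability index.

| Horizon | Tolerable terminal matrix error | $P=0$, exact model |
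|---|---|---|
| $\alpha<\alpha_\star$ | $e^{\varphi(\alpha)\kappa+o(n)}$ | unstable |
| $\alpha_\star<\alpha<1$ | $e^{2\varphi(\alpha)\kappa+o(n)}$ | near-optimal |
| $\alpha>1$ | unlimited | near-optimal |

*Outline:* Section II formulates the problem. Section III analyzes the random system, and Section IV derives the thresholds. The proofs are in the appendices.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\underline\sigma$ for the least singular value, and $E^+$ for the pseudoinverse. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The constants $c,C>0$ do not depend on $n$. The symbol $\delta_n$ denotes a positive quantity bounded by $\exp(-cn^{0.21})$. All three may change from line to line.

## II. Preliminaries and problem formulation

### A. Preliminaries

The true system is $x_{t+1}=Ax_t+Bu_t+w_t$, where $w_t$ is white noise with covariance $\sigma_w^2I\succ0$. The stage cost is $l(x,u)=x^\top Qx+u^\top Ru$.

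**Assumption 1.** The numbers $m\ge1$, $g>1$, and $c_0\ge1$ are fixed. The entries of $A\in\mathbb R^{n\times n}$ are independent $\mathcal N(0,\sigma^2)$ with $\sigma=g/\sqrt n$. The matrices $B\in\mathbb R^{n\times m}$, $Q$, and $R$ are deterministic, with $B^\top B=I$, $I\preceq Q\preceq c_0I$, and $I\preceq R\preceq c_0I$.

Given a model $(\hat A,\hat B)$ and a terminal matrix $P\succeq0$, the nominal RHC controller solves
$$
\min_{\hat u_0,\dots,\hat u_{N-1}}\ \sum_{t<N}l(\hat x_t,\hat u_t)+\hat x_N^\top P\hat x_N,\qquad \hat x_{t+1}=\hat A\hat x_t+\hat B\hat u_t, \tag{2}
$$
from the current state $x_0$ and applies $\hat u_0=-K_{\rm RHC}x_0$.

Let $J_K$ be the average cost of $u=-Kx$ on the true system, with $J_K=\infty$ unless $A-BK$ is Schur stable. For stabilizing $K$, we have $J_K=\sigma_w^2\operatorname{tr}P_K$, where $x^\top P_Kx$ is the noise-free cost-to-go. Let $K_\star$ be the optimal gain and $P_\star=P_{K_\star}\succeq I$. Write
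$$
V(x)=x^\top P_\star x,\qquad L=A-BK_\star,\qquad \Psi=R+B^\top P_\star B .
$$

All trajectories below are noise-free. For a sequence $y=(x_t,u_t)_t$, define
$$
S_T(y)=\sum_{t<T}l(x_t,u_t),\qquad \|y\|_T^2=S_T(y)+V(x_T),\qquad v_t=\Psi^{1/2}(u_t+K_\star x_t).
$$
Completing squares shows that trajectories of the true system satisfy
$$
\|y\|_T^2=V(x_0)+\sum_{t<T}\|v_t\|^2. \tag{3}
$$

### B. Problem formulation

We consider the worst-case relative performance gap
$$
\mathcal G(N,\varepsilon_{\rm m},\varepsilon_{\rm p})=\sup\frac{J_{K_{\rm RHC}}-J_{K_\star}}{J_{K_\star}} .
$$
The supremum is over the uncertainty set of [1], namely $\|\hat A-A\|\le\varepsilon_{\rm m}$, $\|\hat B-B\|\le\varepsilon_{\rm m}$, $P\succeq0$, and $\|P-P_\star\|\le\varepsilon_{\rm p}$. These errors may depend on $A$.

**Problem 1.** Let
$$
N/\kappa\to\alpha\in[0,\infty],\qquad \varepsilon_{\rm m}=e^{-\mu\kappa},\qquad \varepsilon_{\rm p}=e^{\nu\kappa}, \tag{4}
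$$
with $\mu,\nu\in\mathbb R$ fixed. Determine when $\mathcal G\to0$ and when $\mathcal G=\infty$.

## III. Analysis of large Gaussian systems

Assumption 1 is in force throughout. This section first isolates the growth rates of the system and then uses them to construct trajectories.

### A. Staircase form

We combine the controllability staircase form [13] with the classical Householder reduction of Gaussian matrices [14].

**Lemma 1.** There is an orthogonal change of state coordinates after which $B=[I_m\ \ 0]^\top$ and $A$ has independent entries with
$$
a_{il}=0\ \ (i>l+m),\qquad a_{l+m,l}\sim\sigma\chi_{n-m-l+1},\qquad a_{il}\sim\mathcal N(0,\sigma^2)\ \ (i<l+m).
$$
The change of coordinates is independent of the transformed matrix.

We use these coordinates and group them into $\kappa$ blocks of size $m$, the last possibly smaller. Let $\mathcal K_j$ be the span of the first $j$ blocks, which is the subspace reachable in $j$ steps. Let $A_j$ be the compression of $A$ to $\mathcal K_j^\perp$, and let $\beta_j$ be block $(j+1,j)$ of $A$. Define
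$$
k_j=n-\dim\mathcal K_j,\quad \rho_j=\sigma\sqrt{\max\{k_j-1,1\}},\quad \Phi_j=\rho_1\cdots\rho_j,\quad j_\star=\max\{j:\rho_j\ge1\},
$$
with $\Phi_0=1$. Then $j_\star/\kappa\to\alpha_\star$. A Riemann sum gives, uniformly in $0\le j\le\kappa$,
$$
\Phi_j/\Phi_{j_\star}=\exp\big(-\kappa\varphi(j/\kappa)+o(n)\big). \tag{5}
$$

For $f\in\mathbb R^n$, let $Zf$ be the unique vector whose last $m$ coordinates vanish and which satisfies $AZf-f\in\operatorname{range}B$. It is obtained by back substitution, and $Z\mathcal K_j\subseteq\mathcal K_{j-1}$. Thus $Z$ runs the controlled system one step backward.

**Lemma 2.** W.h.p., the following hold for all $0\le j\le\kappa$ and $t\ge0$.

(a) $\|A\|\le3g$, and $\|\beta_j-\rho_jI\|\le\sigma\log n$ if $1\le j\le\kappa-2$.

(b) $\|A_j^t\|\le n^C(\rho_j+3\sigma\log n)^t$.

(c) $\|Z^tf\|\le n^C\rho_j^{-t}\|f\|$ for $f\in\mathcal K_j$.

For any gain $K$, the matrix $(A-BK)^{j-1}B$ has range in $\mathcal K_j$, and its $j$th block is $\Gamma_j=\beta_{j-1}\cdots\beta_1$, with $\Gamma_1=I$. By (a), for fixed $\epsilon>0$ and $1\le i\le j\le(1-\epsilon)\kappa$,
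$$
\underline\sigma(\beta_{j-1}\cdots\beta_i)=e^{o(n)}\Phi_j/\Phi_i. \tag{6}
$$

### B. Rejection of disturbances known in advance

A sequence $(\xi_t,\upsilon_t)$ is a *trajectory with disturbance* $d$ if $\xi_t=A\xi_{t-1}+B\upsilon_{t-1}+d_t$. We construct such trajectories by propagating one part of the state forward and another backward, as in stable inversion [15].

The first result shows that a disturbance announced about $j_\star$ steps ahead can be rejected at subexponential cost. Let $\theta=n^{-2/5}$, let $j_1$ be the first index with $\rho_{j_1}\le1-2\theta$, and put $M(z)=[zI-A,\ -B]$. Note that $j_1/\kappa\to\alpha_\star$.

**Lemma 3.** Let $\Lambda_0=\exp(Cn^{1/5})$ with $C$ sufficiently large. W.h.p., for each $d\in\mathbb R^n$ there is a trajectory on $\mathbb Z$, whose only disturbance is $d$ at time zero, such that
$$
\xi_t=0\ \ (t\le-j_1),\qquad \|(\xi_t,\upsilon_t)\|\le\Lambda_0e^{-\theta|t|/2}\|d\|.
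$$
Moreover, $\underline\sigma(M(z))\ge\Lambda_0^{-2}$ whenever $\big||z|-1\big|\le\theta/4$.

The second result steers the state to zero and tolerates modeling errors. For an integer $0\le\tau\le\kappa$, set $T=\kappa+\tau$ and, for $0\le t\le T$,
$$
j(t)=\max\{\min\{t,j_\star\},\,t-\tau\},\qquad \gamma_t=\Phi_{j(t)}/\Phi_{j_\star}.
$$
The envelope $\gamma_t$ rises to one, stays there for $\tau$ steps, and then falls.

**Lemma 4.** Let $\Lambda=\exp(n^{0.55})$. W.h.p., the following hold for every such $\tau$.

(a) $\|Z^{s-t}f\|\le\Lambda(\gamma_t/\gamma_s)\|f\|$ for $0\le t\le s\le T$ and $f\in\mathcal K_{j(s)}$.

(b) Suppose that $\|d_t\|\le\gamma_t$ for $0\le t\le T$. Every model with error at most $\Lambda^{-2}$ has a trajectory with initial state $d_0$ and disturbances $d_1,\dots,d_T$ such that $\xi_T=0$ and $\|(\xi_t,\upsilon_t)\|\le\Lambda\gamma_t$.

Part (b) with $\tau=0$ gives $\|P_\star\|\le c_0\kappa\Lambda^2\Phi_{j_\star}^2$. Conversely, $V(Bu)\ge\|L^{j_\star-1}Bu\|^2\ge\|\Gamma_{j_\star}u\|^2$. Hence, w.h.p.,
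$$
\|P_\star\|=\exp\big(2\varphi(0)\kappa+o(n)\big). \tag{7}
$$

### C. Convergence of the optimal costate

Despite (7), the optimal transient is over shortly after $j_\star$ steps.

**Proposition 1.** Fix $\epsilon>0$. W.h.p., for all $x$ and all $t\ge(\alpha_\star+\epsilon)\kappa$,
$$
\|L^tx\|^2\le V(L^tx)\le\|P_\star L^tx\|^2\le\delta_nV(x).
$$

The difficulty is that $A$ has eigenvalues very close to the unit circle. Appendix C shows that optimal feedback moves all poles inside it by much more than $1/n$.

## IV. Suboptimality analysis

### A. Preparatory performance analysis

The next two lemmas are deterministic. The first converts accuracy of the first input into closed-loop performance.

**Lemma 5.** Suppose that $V(L^\kappa x)\le V(x)/4$ and $\|\Psi^{1/2}(K-K_\star)x\|^2\le\delta^2V(x)$ for all $x$, where $0\le\delta\le1/(5\kappa)$. Then $K$ is stabilizing and $P_K\preceq(1+4\kappa\delta^2)P_\star$.

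Call a model trajectory $\hat y$ and a true trajectory $y$ *matched* if they have the same initial state and the same sequence $v$.

**Lemma 6.** Matched trajectories satisfy
$$
\|\hat y-y\|_T\le\varepsilon_{\rm m}\sqrt{2T\|P_\star\|\,S_T(\hat y)} .
$$

If $\mu>\varphi(0)$ and $T\le2\kappa$, then (7) and the triangle inequality give
$$
\|\hat y-y\|_T\le e^{-cn}\min\{S_T(y),S_T(\hat y)\}^{1/2}. \tag{8}
$$

### B. Destabilizing terminal matrices

The following result is also deterministic. Let $s_j=\underline\sigma(\Gamma_j\Psi^{-1/2})$.

**Lemma 7.** Let the model be exact and $1\le N<j\le\kappa-1$. If
$$
s_j\min\{\varepsilon_{\rm p}s_N,\sqrt{\varepsilon_{\rm p}}\}>6n^2,
$$
then $K_{\rm RHC}$ is not stabilizing for some $P$ with $P_\star\preceq P\preceq P_\star+\varepsilon_{\rm p}I$.

### C. Sharp thresholds

Define
$$
\nu_\star(\alpha)=\begin{cases}\varphi(\alpha),&0\le\alpha\le\alpha_\star,\\ 2\varphi(\alpha),&\alpha_\star<\alpha\le1,\\ +\infty,&\alpha>1.\end{cases}
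$$

**Theorem 1.** Under Assumption 1 and (4), each of the following holds w.h.p.

(a) If $\mu>\varphi(0)$ and $\nu<\nu_\star(\alpha)$, then
$$
\mathcal G(N,\varepsilon_{\rm m},\varepsilon_{\rm p})\le\exp(-n^{1/5}).
$$
If also $\alpha>\alpha_\star$, this bound on the relative gap holds uniformly over $0\preceq P\preceq P_\star+\varepsilon_{\rm p}I$. If $\alpha>1$, it holds uniformly over all $P\succeq0$.

(b) If $\alpha<1$ and $\nu>\nu_\star(\alpha)$, then $\mathcal G(N,0,\varepsilon_{\rm p})=\infty$.

(c) If $\mu<\varphi(0)$, then $\mathcal G(N,\varepsilon_{\rm m},0)=\infty$.

Theorem 1 solves Problem 1 away from the boundaries $\mu=\varphi(0)$, $\nu=\nu_\star(\alpha)$, and $\alpha=1$. On the exponential scale, a longer horizon does not reduce the tolerance to modeling errors. Its effect on the tolerance to terminal errors is not monotone, and the shape of $\varphi$ directly gives the following result.

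**Corollary 1.** In the setting of Theorem 1, let $\mu>\varphi(0)$.

(a) Let $0<\nu<\varphi(0)$. Define $0<\alpha_-<\alpha_\star<\alpha_+\le1$ by $\varphi(\alpha_-)=\nu$ and $2\varphi(\alpha_+)=\min\{\nu,g^{-2}\}$. Then $\mathcal G\to0$ in probability if $\alpha<\alpha_-$ or $\alpha>\alpha_+$, whereas $\mathcal G=\infty$ w.h.p. if $\alpha_-<\alpha<\alpha_+$.

(b) Let $\nu>\max\{\varphi(0),g^{-2}\}$. Then $\mathcal G=\infty$ w.h.p. if $\alpha<1$, and $\mathcal G\to0$ in probability if $\alpha>1$.

In (a), the relative terminal error $\varepsilon_{\rm p}/\|P_\star\|$ is exponentially small, and one-step RHC is near-optimal. Lengthening the horizon can nevertheless destroy stability, even with an exact model. The reason is that the influence of the first input on the predicted terminal state grows like $\Phi_N$ until $N=j_\star$, and this growth amplifies the terminal error.

### D. Terminal matrices independent of the system

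For a fixed terminal matrix, such as $P=0$ or $P=Q$, short horizons fail without any adversarial error.

**Theorem 2.** Let Assumption 1 hold, let the model be exact, and let $P\succeq0$ be deterministic.

(a) For every $\epsilon>0$, w.h.p. no horizon $N\le(\alpha_\star-\epsilon)\kappa$ is stabilizing.

(b) If $\|P\|\le e^{o(n)}$ and $N/\kappa\to\alpha>\alpha_\star$, then w.h.p. the relative gap is at most $\exp(-n^{1/5})$.

The critical horizon is therefore the number of unstable modes per input, to first order. By (7), it is proportional to $\log\|P_\star\|$.

**Remark 1.** The simulations in [1] use $n=10$, $m=2$, and entries of variance $4/3$. These values give $\alpha_\star\kappa\approx4.6$ and $\kappa=5$, in line with the convergence reported there for $N>5$. Those systems are small and non-Gaussian, so they are not covered by the theorems.

## V. Conclusions

For large Gaussian systems with a fixed number of inputs, we have obtained matching thresholds for near-optimality and instability of nominal RHC. Two horizons matter. The number of unstable modes per input is needed when the terminal cost carries no information about the system. The controllability index is needed when the terminal cost may be arbitrarily wrong.

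The results are asymptotic and concern relative performance. Non-Gaussian systems, a growing number of inputs, and the behavior on the thresholds remain open.

## Appendix A. Technical tools

**Eigenvalue densities.** Consider a $k\times k$ matrix with independent real standard Gaussian entries, $k\ge2$. Put $h_k(s)=\mathbb P(\mathrm{Poisson}(s^2)\le k-2)$, and let $f_k$ be the $\chi_k$ density. The exact formulas in [16], [17] imply that the mean density of nonreal eigenvalues at $z$ is at most $h_k(|z|)$. They also imply that the mean density of real eigenvalues at $x$ is at most $h_k(|x|)+f_k(|x|)$. Both bounds are at most an absolute constant. Chernoff's inequality gives $h_k(s)\le e^{-(s-\sqrt k)^2}$ for $s\ge\sqrt k$.

**Negative moments.** Let $\zeta$ have jointly Gaussian real and imaginary parts, any mean, and total variance $\sigma^2$. One of the two parts has variance at least $\sigma^2/2$, so
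$$
\mathbb E|\zeta|^{-q}\le C_q\sigma^{-q},\qquad 0<q<1. \tag{9}
$$
Let $X$ be square with independent $\mathcal N(0,\sigma^2)$ entries. The quantity $\|(zI-X)^{-1}e_i\|^{-1}$ is the distance from row $i$ of $zI-X$ to the span of the other rows. Conditioning on those rows and using (9) gives, for all $z\in\mathbb C$,
$$
\mathbb E\|(zI-X)^{-1}e_i\|^{1/2}\le C\sigma^{-1/2}. \tag{10}
$$

**Markov's polynomial inequality** [18]. If a polynomial $q$ of degree at most $k$ satisfies $|q|\le b$ on $[0,a]$, then $|q'(0)|\le2k^2b/a$.

**Costate identity.** Along an optimal trajectory, $p_t=P_\star x_t$ satisfies
$$
Qx_t=p_t-A^\top p_{t+1},\qquad Ru_t=-B^\top p_{t+1}. \tag{11}
$$
For any trajectory $(\xi,\upsilon)$ with disturbance $d$, telescoping gives
$$
\sum_{t<T}\big(\xi_t^\top Qx_t+\upsilon_t^\top Ru_t\big)=\xi_0^\top p_0+\sum_{t=1}^Td_t^\top p_t-\xi_T^\top p_T. \tag{12}
$$

## Appendix B. Proofs of the lemmas and theorems

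### A. Proof of Lemma 1

By orthogonal invariance we may take $B=[I_m\ \ 0]^\top$. For $l=1,\dots,n-m$ in turn, consider the part of column $l$ in coordinates $l+m,\dots,n$. Apply an orthogonal similarity on these coordinates that maps this part to a positive multiple of $e_{l+m}$.

The transformation depends only on the direction of that part, which is independent of its length and of the other entries. It preserves $B$ and the earlier columns. The later columns remain independent Gaussian vectors, independent of everything examined so far. ∎

### B. Proof of Lemma 2

Part (a) follows from the standard Gaussian norm bound and a union bound over the entries of the $\beta_j$.

For (b), Lemma 1 shows that $A_j$ is distributed as the staircase form of a Gaussian matrix of size $k_j$. By the density bounds, its spectral radius exceeds $\sigma(\sqrt{k_j}+\log n)$ with probability at most $C\sqrt n\,e^{-(\log n)^2/2}$. This is also immediate when $k_j=1$. By (10), w.h.p.,
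$$
\int_{|z|\le2g}\|(zI-A_j)^{-1}\|^{1/2}\,d^2z\le n^3\quad\text{for all }j .
$$
The integrand is subharmonic on every disk of radius $\sigma$ centered on the circle $|z|=\rho_j+3\sigma\log n$. Thus the resolvent is at most $n^C$ on this circle, and Cauchy's formula proves (b).

For (c), first let $k_j\ge2$. Fix $m<i\le jm$ and $|z|=\rho_j$, and set $h=\sum_{t\ge1}z^{t-1}Z^te_i$. Then $h=Z(e_i+zh)$. Consequently, $h_l=0$ for $l>i-m$, $h_{i-m}=1/a_{i,i-m}$, and
$$
a_{l+m,l}h_l=zh_{l+m}-\sum_{l'>l}a_{l+m,l'}h_{l'},\qquad l<i-m.
$$
Row $l+m$ is independent of $(h_{l'})_{l'>l}$. Since $\mathbb E\chi_d^{-2}=1/(d-2)$,
$$
\mathbb E|h_l|^2=\frac{(k_j-1)\mathbb E|h_{l+m}|^2+\sum_{l<l'\le i-m}\mathbb E|h_{l'}|^2}{n-m-l-1}.
$$
The coefficients on the right sum to at most one, and $\mathbb E|h_{i-m}|^2\le\rho_j^{-2}$. By induction, $\mathbb E|h_l|^2\le\rho_j^{-2}$ for every $l$.

Parseval's identity now gives $\sum_{t\ge1}\rho_j^{2t}\mathbb E\|Z^te_i\|^2\le n$. For $i\le m$ we have $Ze_i=0$. Summing over $i,j$ and applying Markov's inequality proves (c) for all $j$ with $k_j\ge2$.

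The last such $j$ leaves at most $m+1$ coordinates uncovered. Their pivots $a_{l+m,l}$ exceed $1/n$ w.h.p., so back substitution gives $\|Z\|\le n^C$. For the remaining indices $j$, use this bound for at most two steps and then apply the case already proved. ∎

### C. Proof of Lemma 3

We first give a construction that is also used for Lemma 4. Take disturbances $d_t$, $t\ge0$, and indices $\bar\jmath(t)$. With $b_t=f_t=0$ for $t<0$, define
$$
Ab_{t-1}+d_t=f_t+b_t,\quad f_t\in\mathcal K_{\bar\jmath(t)},\quad b_t\perp\mathcal K_{\bar\jmath(t)},\qquad \xi_t=b_t-\sum_{s>t}Z^{s-t}f_s. \tag{13}
$$
Since $AZf-f\in\operatorname{range}B$, the vector $\xi_t-A\xi_{t-1}-d_t$ lies in the range of $B$. Writing it as $B\upsilon_{t-1}$ defines a trajectory with disturbance $d$.

Now take $\bar\jmath\equiv j_1$ and a single disturbance $d$ at time zero. Lemma 2(b) gives
$$
\|b_t\|+\|f_t\|\le n^C(1-\theta)^t\|d\|.
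$$
Let $j_0$ be the last index with $\rho_{j_0}\ge1+\theta$, so that $j_1-j_0=O(n\theta)$. Apply Lemma 2(c) with $j_1$ for the first $j_1-j_0$ steps and with $j_0$ thereafter. This gives
$$
\|Z^tf\|\le e^{Cn\theta^2}(1+\theta)^{-t}\|f\|,\qquad f\in\mathcal K_{j_1}.
$$
Summing in (13) proves the decay estimate, because $n\theta^2=n^{1/5}$. The support property follows from $Z^{j_1}\mathcal K_{j_1}=0$.

Finally, $M(z)\sum_t(\xi_t,\upsilon_t)z^{-t}=zd$. On the stated annulus the sum has norm at most $C\Lambda_0\|d\|/\theta$, which proves the singular value bound. ∎

### D. Proof of Lemma 4

Let $r_t=\rho_{j(t)}$, extended constantly outside $[0,T]$, and let $\Delta=\lceil\sqrt n\rceil$. Since $\rho_{j_\star}=1+O(1/n)$, the ratio $\gamma_t/\gamma_s$ is within a constant factor of $\prod_{s<i\le t}r_i$. The sequence $r_t$ is nonincreasing and takes values in $[\sigma,g]$. Telescoping and direct summation give
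$$
\prod_{i\in\mathbb Z}\frac{r_{i-\Delta}}{r_i}\le n^{\Delta/2},\qquad \sum_{i=1}^T\frac{\sigma}{r_i}\le C\sqrt n. \tag{14}
$$
Write $\Lambda_1=\exp(C\sqrt n\log n)$.

For (a), note that $Z^i\mathcal K_{j(s)}\subseteq\mathcal K_{j(s-i)}$. Divide the $s-t$ steps into $O(\sqrt n)$ runs of length at most $\Delta$, and apply Lemma 2(c) at the start of each run. Each run contributes a prefactor $n^C$. The first bound in (14) controls the total loss from using one rate throughout a run. This proves (a) with $\Lambda_1$ in place of $\Lambda$.

For (b), first consider the true system. In (13), use $\bar\jmath(t)=j(\Delta\lfloor t/\Delta\rfloor)$ for $t<T$ and $\bar\jmath(T)=\kappa$. Then $b_T=0$, so $\xi_T=0$. Also $\bar\jmath(t)\le t$, so $\xi_0=d_0$.

On a run with constant $\bar\jmath$, the homogeneous recursion for $b_t$ is governed by $A_{\bar\jmath}$, apart from its first step. We have $\rho_{\bar\jmath(i)}\le r_{i-\Delta}$. Lemma 2(b) and (14) therefore bound the transition from time $s$ to time $t$ by
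$$
n^{C\sqrt n}\prod_{s<i\le t}(r_{i-\Delta}+3\sigma\log n)\le\Lambda_1\gamma_t/\gamma_s .
$$
Hence $\|b_t\|+\|f_t\|\le Cn\Lambda_1\gamma_t$. Together with (a), this shows that the linear map $d\mapsto(\xi,\upsilon)$ has norm at most $\Lambda/2$ in the supremum norms weighted by $1/\gamma_t$.

The same sequence is a trajectory of the model with disturbance
$$
d_t-(\hat A-A)\xi_{t-1}-(\hat B-B)\upsilon_{t-1}.
$$
The added linear map has weighted norm at most $\varepsilon_{\rm m}\Lambda/\sigma\le1/2$. A Neumann series completes the proof. ∎

### E. Proofs of Lemmas 5 and 6

Let $L_K=A-BK$, and use the operator norm induced by $\sqrt V$. In this norm, $\|L\|\le1$ and $\|L^\kappa\|\le1/2$. Also $\|L_K-L\|\le\delta$, because $B^\top P_\star B\preceq\Psi$. Thus $\|L_K^t\|\le e^{1/5}$ for $t\le\kappa$, and $\|L_K^\kappa\|\le e^{1/5}-1/2<0.73$.

It follows that $L_K$ is stable and $\sum_t\|L_K^t\|^2\le4\kappa$. By (3),
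$$
x^\top(P_K-P_\star)x=\sum_t\|\Psi^{1/2}(K-K_\star)L_K^tx\|^2\le4\kappa\delta^2V(x),
$$
which proves Lemma 5.

For Lemma 6, the state difference $e_t=\hat x_t-x_t$ satisfies $e_0=0$ and
$$
e_{t+1}=Le_t+d_{t+1},\qquad \|d_{t+1}\|^2\le2\varepsilon_{\rm m}^2\,l(\hat x_t,\hat u_t).
$$
The input difference is $-K_\star e_t$. By (3), the response to $d_t$ has $\|\cdot\|_T$-norm $\sqrt{V(d_t)}$. Sum over $t$ and apply the Cauchy–Schwarz inequality. ∎

### F. Proof of Lemma 7

Put $\tilde B=B\Psi^{-1/2}$, and identify a vector supported in one block with that block. Choose $a_1$ in block $N$, with $\|a_1\|\le1$, such that $\zeta=\Psi^{-1/2}\Gamma_N^\top a_1$ has norm $\min\{s_N,\varepsilon_{\rm p}^{-1/2}\}$. Let $a_2$ be a unit vector in block $j$ parallel to $\Gamma_j\Psi^{-1/2}\zeta$. For one choice of sign, $a=a_1\pm a_2$ satisfies
$$
|a^\top L^{j-1}\tilde B\zeta|\ge s_j\|\zeta\|. \tag{15}
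$$

Take $P=P_\star+b\,aa^\top$ with $0\le b\le\varepsilon_{\rm p}/2$. Since $a\perp\mathcal K_{N-1}$ and $a_2\perp\mathcal K_N$, identity (3) turns the objective in (2) into
$$
V(x_0)+\|v\|^2+b\,(a^\top L^Nx_0+\zeta^\top v_0)^2 .
$$
Its minimizer has $v_0=-\lambda\zeta a^\top L^Nx_0$, where $\lambda=b/(1+b\|\zeta\|^2)$. The closed-loop matrix is $L-\lambda\tilde B\zeta a^\top L^N$, and $\lambda$ covers $[0,\varepsilon_{\rm p}/3]$.

Suppose that all these matrices are stable. With $k=j-N$, the polynomial
$$
q(\lambda)=\operatorname{tr}\big[(L-\lambda\tilde B\zeta a^\top L^N)^k\big]
$$
is then bounded by $n$ on that interval. Its derivative at zero is $-k\,a^\top L^{j-1}\tilde B\zeta$. Markov's polynomial inequality and (15) give $\varepsilon_{\rm p}s_j\|\zeta\|\le6kn$, contradicting the hypothesis. ∎

### G. Proof of Theorem 1(a)

Normalize $V(x_0)=1$. By Proposition 1 and Lemma 5, it suffices to show that the minimizer of (2) has $\|v_0\|^2\le\delta_n$. All estimates below are uniform in $x_0$, the model, and $P$.

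**Case $\alpha\le\alpha_\star$.** Write $\hat x_N=\hat x_N^0+\mathcal Cv$, where $\hat x_N^0$ is the terminal state for $v=0$. By (3) and (8), $\|\hat x_N^0\|\le2$ and $\|\mathcal C\|\le2$. We claim that
$$
\|\mathcal C\|\le e^{-\varphi(\alpha)\kappa+o(n)}. \tag{16}
$$
This is already known if $\alpha=\alpha_\star$.

Otherwise, consider the true trajectory from zero with $\|v\|=1$, continued with $v_t=0$ for $t\ge N$. It satisfies $\|x_{j_\star}\|\le1$ and $x_t=Z^{j_\star-t}x_{j_\star}$ for $t\le j_\star$. Lemma 4(a) gives $\|x_t\|\le\Lambda\Phi_N/\Phi_{j_\star}$ for $t\le N$. The inputs $u_t=B^\top(x_{t+1}-Ax_t)$, $t<N$, obey the same bound up to a constant. Now (5) and (8) prove (16).

The objective in (2) equals $\|\hat y\|_N^2+\hat x_N^\top(P-P_\star)\hat x_N$. Since $\nu<\varphi(\alpha)$, we have $\varepsilon_{\rm p}\|\mathcal C\|\le e^{-cn}$. Subtract the constant $(\hat x_N^0)^\top(P-P_\star)\hat x_N^0$. By (3) and (8), what remains lies between $(1-\delta_n)(1+\|v\|^2)$ and $(1+\delta_n)(1+\|v\|^2)$. Comparing the minimizer with $v=0$ gives $\|v\|^2\le\delta_n$.

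**Case $\alpha>\alpha_\star$.** Choose $0<\epsilon<1/2$ with $\alpha-2\epsilon>\alpha_\star$. If $\alpha\le1$, also require $2\varphi(\alpha-2\epsilon)>\nu$. If $\alpha>1$, require $\alpha-2\epsilon>1$. Set
$$
\tau=2\lfloor\epsilon\kappa\rfloor,\qquad t_1=j_\star+\tau/2,\qquad t_2=j_\star+\tau,\qquad T=\kappa+\tau .
$$
For large $n$, we have $j_1\le t_1<t_2\le N$.

*Step 1: a lower bound on the objective.* Take any model trajectory $\hat y$ and its matched true trajectory $y$. Let $S=\sum_{t=1}^{t_1}l(x_t,u_t)$. Apply (12) to $y$, started at time one, and to the optimal trajectory from $x_1$. Since $\|x_{t_1+1}\|\le C\sqrt S$, Proposition 1 gives
$$
V(x_1)\le(1+\delta_n)\sqrt{S\,V(x_1)}.
$$
By (3) and (8), it follows that
$$
1+\|v_0\|^2=l(x_0,u_0)+V(x_1)\le(1+\delta_n)S_{t_1+1}(\hat y). \tag{17}
$$
As $P\succeq0$, it remains to exhibit a model trajectory with objective at most $1+\delta_n$.

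*Step 2: reaching a very small state.* Setting a trajectory to zero from time $s$ onward introduces the single disturbance $-x_s$. Adding a trajectory with zero initial state and disturbance $x_s$ at time $s$ removes it.

Perform this operation on the optimal true trajectory at time $t_1$, using Lemma 3. Proposition 1 bounds its state there by $\delta_n$. The resulting true trajectory has total cost at most $1+\delta_n$, and
$$
\|x_{t_2}\|\le\Lambda_0e^{-\theta\tau/4}\le e^{-cn^{3/5}} .
$$
By (8), the matched model trajectory satisfies the same two estimates on $[0,t_2]$.

*Step 3: steering to zero.* Perform the operation again on this model trajectory at time $t_2$, now using Lemma 4(b). Since $\gamma_{t_2}=1$ and $\Lambda e^{-cn^{3/5}}\le\delta_n$, we obtain a model trajectory from $x_0$ with
$$
S_T(\hat y)\le1+\delta_n,\qquad \hat x_T=0,\qquad \|(\hat x_t,\hat u_t)\|\le\delta_n\gamma_t\quad(t_2\le t<T).
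$$
Continue it by zero. If $\alpha>1$, then $N\ge T$, so its terminal cost vanishes for every $P$.

If $\alpha\le1$, apply (3) and (8) to its portion on $[N,T]$. This gives $V(\hat x_N)\le\delta_n$. Moreover, (5) gives
$$
\varepsilon_{\rm p}\|\hat x_N\|^2\le\exp\big(\kappa[\nu-2\varphi(\alpha-2\epsilon)]+o(n)\big)\le\delta_n .
$$
Its terminal cost is therefore at most $\delta_n$ for every $0\preceq P\preceq P_\star+\varepsilon_{\rm p}I$. In both situations, (17) completes the proof. ∎

### H. Proof of Theorem 1(b) and (c)

For (b), equations (5)–(7) give $s_j\ge\exp(-\kappa\varphi(j/\kappa)-o(n))$ whenever $j/\kappa$ stays away from one. Apply Lemma 7 with $j=j_\star$ if $\alpha<\alpha_\star$, and with $j=N+1$ otherwise. The left side of its hypothesis is at least $e^{\kappa e_0-o(n)}$, where, respectively,
$$
e_0=\min\{\nu-\varphi(\alpha),\ \nu/2\}\qquad\text{or}\qquad e_0=\min\{\nu-2\varphi(\alpha),\ \nu/2-\varphi(\alpha)\}.
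$$
In each case $e_0>0$.

For (c), monotonicity in $\varepsilon_{\rm m}$ allows us to assume $\mu>0$. Let $j=j_\star$. Choose $F\in\mathbb R^{m\times n}$ that vanishes outside block $j$ and equals there an orthogonal matrix $F_0$ with $\operatorname{tr}(F_0\Gamma_j)\ge\|\Gamma_j\|$. Take
$$
\hat A=A+\varepsilon_{\rm m}BF,\qquad \hat B=B,\qquad P=P_\star .
$$
The substitution $u'=u+\varepsilon_{\rm m}Fx$ turns the model into the true system and changes each stage cost by a factor $1+O(\varepsilon_{\rm m})$. By (3), the objective is $(1+O(\varepsilon_{\rm m}))(V(x_0)+\|v'\|^2)$, where $v'$ corresponds to $u'$. Its minimizer therefore has $\|v_0'\|^2\le C\varepsilon_{\rm m}V(x_0)$.

By Lemma 5, $K_{\rm RHC}=K'+\varepsilon_{\rm m}F$ for a stabilizing gain $K'$. Put $L'=A-BK'$. We have $F(L')^iB=0$ for $i<j-1$ and $F(L')^{j-1}B=F_0\Gamma_j$. Hence all terms containing two or more factors $BF$ vanish in the following trace:
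$$
\operatorname{tr}\big[(L'-\varepsilon_{\rm m}BF)^j\big]=\operatorname{tr}\big[(L')^j\big]-j\varepsilon_{\rm m}\operatorname{tr}(F_0\Gamma_j).
$$
The first term has magnitude at most $n$. By (5) and (6), the second has magnitude at least $e^{(\varphi(0)-\mu)\kappa-o(n)}$. Thus $A-BK_{\rm RHC}$ is unstable. ∎

### I. Proof of Theorem 2

Part (b) follows from Theorem 1(a) with a sufficiently small $\nu>0$.

For (a), we may assume $\epsilon<\alpha_\star$. Condition on the change of coordinates in Lemma 1, which fixes the transformed $Q$ and $P$. The normal equations for (2) show that
$$
K_{\rm RHC}=\sum_{t=1}^NM_tA^t,
$$
where the $M_t$ depend on $A$ only through $A^iB$, $i<N$.

Let $j=j_\star$ and $k=j-N$. The difference $\operatorname{tr}[(A-BK_{\rm RHC})^k]-\operatorname{tr}(A^k)$ is a polynomial in the entries of $K_{\rm RHC}A^iB$, $i<k$. It is therefore determined by $A^iB$, $i\le j-1$, and hence by the first $j-1$ block columns of $A$.

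Let $X$ be the Gaussian block $(N+1,j)$ of $A$. Expand $\operatorname{tr}(A^k)$ over closed walks through the blocks. A step through $X$ lowers the block index by $k-1$, and no step raises it by more than one. Consequently,
$$
\operatorname{tr}(A^k)=k\operatorname{tr}(X\beta_{j-1}\cdots\beta_{N+1})+\text{terms not involving }X .
$$
Given all entries outside $X$, the closed-loop trace is thus Gaussian with standard deviation $k\sigma\|\beta_{j-1}\cdots\beta_{N+1}\|_F$. The bounds on the $\beta_i$ in Lemma 2(a) do not involve $X$. When they hold, (5) and (6) show that this standard deviation is at least $e^{cn}$, uniformly in $N\le(\alpha_\star-\epsilon)\kappa$.

Stability requires the trace to lie in $[-n,n]$, which has conditional probability at most $ne^{-cn}$. A union bound over $N$ finishes the proof. ∎

## Appendix C. Proof of Proposition 1

Let $U=[0\ \ I_{n-m}]$ and $E(z)=U(zI-A)$. By Lemma 3, w.h.p. $E(z)$ has full row rank for $\big||z|-1\big|\le\theta/4$. Let $\Pi(z)$ be the orthogonal projector onto its kernel, and define
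$$
\omega(z)=\|E(z)^+U\Pi(z)\|_F .
$$
Differentiating $E\Pi=0$ gives $\|d\Pi\|\le2\omega\,|dz|$. The main task is to prove that, with $r=n^{-0.78}$, w.h.p.
$$
\omega(z)\le2/r\qquad\text{whenever }\big||z|-1\big|\le r. \tag{18}
$$
The function $\omega$ is invariant under orthogonal changes of coordinates that fix $B=[I_m\ \ 0]^\top$. We may therefore use either the staircase form or independent Gaussian entries.

### A. Kernel vectors are small on the actuated coordinates

Fix $z$ with $|z|\le1+2r$. Except with probability $e^{-c\log^2n}$,
$$
\|B^\top x\|+\|B^\top Ax\|\le C\sigma\log n\,\|x\|\qquad\text{for all }x\in\ker E(z). \tag{19}
$$

To see this, use the staircase form. The tails $(x_{l'})_{l'>l}$ of kernel vectors form an $m$-dimensional space determined by the rows below row $l+m$. Gaussian tail bounds therefore give, simultaneously for $l\le\sqrt n$ and all kernel vectors,
$$
a_{l+m,l}|x_l|\le|z|\,|x_{l+m}|+\sigma\log n\,\|x\|,\qquad a_{l+m,l}\ge(1+g)/2 .
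$$
Iterating this contraction bounds $B^\top x$. The bound on $B^\top Ax$ follows because $B^\top A$ is independent of $E(z)$.

### B. A moment bound away from the real axis

Use independent Gaussian entries. Fix $z$ with $\big||z|-1\big|\le2r$ and $|\operatorname{Im}z|\ge n^{-0.501}$, and let $p=2.9$. The event
$$
\mathcal E=\{\|A\|\le3g,\ \underline\sigma(UAB)\ge1\}
$$
holds w.h.p. We prove that
$$
\mathbb E\big[\omega(z)^p\mathbf 1_{\mathcal E}\big]\le Cn^{1.455}. \tag{20}
$$

Given $E=E(z)$, draw $x$ uniformly from the unit sphere of $\ker E$, and put $q=Ux$. Then $\omega^2=m\,\mathbb E_x\|E^+q\|^2$, so $\omega^p\le C\,\mathbb E_x\|E^+q\|^p$. On $\mathcal E$, the equation $UAx=zq$ implies $\|q\|\ge c$.

The law of $E$ given $x$ is its Gaussian law conditioned on $Ex=0$, reweighted by $\det(EE^*)$. This is the linear case of the Kac–Rice formula [19]. Indeed, for continuous compactly supported $f$,
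$$
\int_{\ker E}f=\lim_{s\to0}\frac{\det(EE^*)}{\operatorname{vol}\{y\in\mathbb C^{n-m}:\|y\|<s\}}\int_{\|Ex\|<s}f(x)\,dx .
$$
Multiply by a continuous test function of $E$ and take expectations. This identifies the conditional law on the set where $x$ and $\bar x$ are linearly independent, since $Ex$ has a nondegenerate Gaussian density there. Almost surely this set contains every nonzero kernel vector, because $UAB$ is injective and
$$
E\bar x=(z-\bar z)\bar q\ne0 .
$$
The same formula shows that $x$ has a density, so $q$ and $\bar q$ are linearly independent almost surely.

Condition on $x$ with $\|q\|\ge c$. Split the domain of $E$ along $\operatorname{span}(x,\bar x)$ and its codomain along $\operatorname{span}(q,\bar q)$. These spaces and their orthogonal complements have real orthonormal bases, in which
$$
E=\begin{bmatrix}E_{11}&E_{12}\\0&E_{22}\end{bmatrix}.
$$
Before reweighting, $E_{12}$ and $E_{22}$ are independent. Each is the corresponding block of $zU$ plus independent real $\mathcal N(0,\sigma^2)$ entries.

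Condition also on $E_{22}$, and let $\Omega$ be an orthonormal basis of its $m$-dimensional kernel. In an orthonormal basis of $\operatorname{span}(q,\bar q)$ beginning with $\bar q/\|q\|$,
$$
D:=[E_{11}\ \ E_{12}\Omega]=\begin{bmatrix}a^*&h_1\\0&h_2\end{bmatrix},\qquad \|a\|\ge2|\operatorname{Im}z|\,\|q\|\ge cn^{-0.501}.
$$
We have $\det(EE^*)=\det(E_{22}E_{22}^*)\det(DD^*)$ and $\|E^+q\|=\|D^+q\|$. Put $\Theta=1+\|h_1\|/\|a\|$. Solving the two rows successively, and expanding the determinant, gives
$$
\|D^+q\|\le\frac{\Theta}{\|h_2\|}+\frac1{\|a\|},\qquad \|h_2\|^2\le\frac{\det(DD^*)}{\|a\|^2}\le\Theta^2\|h_2\|^2 .
$$
The reweighted $p$th moment of $\|E^+q\|$ is therefore at most
$$
C\,\frac{\mathbb E\big[\Theta^{p+2}\|h_2\|^{2-p}\big]}{\mathbb E\|h_2\|^2}+C\|a\|^{-p}, \tag{21}
$$
where the expectations are Gaussian.

Each entry of $h_2$ has total variance $\sigma^2$, and $p-2<1$. By (9) and Hölder's inequality, the first term in (21) is at most $C\sigma^{-p}\|\Theta\|_{L^s}^{p+2}$ for a fixed finite $s$.

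Since $\Omega$ is orthogonal to $\bar x$ and $U^\top U=I-BB^\top$, the mean of $h_1$ has norm at most $C\|B^\top x\|$. If $\|B^\top x\|\le C\sigma\log n$, then $\|\Theta\|_{L^s}\le Cn^{0.001}\log n$, and (21) is at most $Cn^{1.455}$. For the other $x$ with $\|q\|\ge c$, it is at most $n^C$. By (19), those $x$ have probability at most $e^{-c\log^2n}$. This proves (20).

### C. A uniform bound away from the real axis

We use a small-energy argument in the spirit of [20]. By (20), w.h.p. the area integral of $\omega^p$ over the region in Part B is at most $rn^{1.456}$.

Let $Y(z)$ be the vector of maximal minors of $E(z)$, and put
$$
\psi=\log\det(EE^*)=\log\|Y\|^2 .
$$
Direct differentiation gives $\partial\bar\partial\psi=\operatorname{tr}[U\Pi U^\top(EE^*)^{-1}]=\omega^2$.

Fix $z_0$ with $\big||z_0|-1\big|\le r$ and $|\operatorname{Im}z_0|\ge2n^{-0.501}$. On the disk of radius $r$ about $z_0$, let $h$ be the harmonic function with the same boundary values as $\psi$. Green's formula and Hölder's inequality give
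$$
h(z_0)-\psi(z_0)=\frac2\pi\int_{|z-z_0|<r}\omega^2\log\frac r{|z-z_0|}\,d^2z\le Cr^{2-4/p}\big(rn^{1.456}\big)^{2/p}\le Cn^{-0.01}.
$$
Let $\tilde h$ be a harmonic conjugate of $h$, and set $\tilde Y=Ye^{-(h+i\tilde h)/2}$. Since $\psi\le h$, we have $\|\tilde Y\|\le1$ on the disk, while $\|\tilde Y(z_0)\|\ge1/2$ for large $n$. Cauchy's estimate yields
$$
\omega(z_0)^2=\partial\bar\partial\log\|\tilde Y\|^2(z_0)\le\frac{\|\tilde Y'(z_0)\|^2}{\|\tilde Y(z_0)\|^2}\le\frac4{r^2}.
$$

### D. A uniform bound near the real axis

The remaining points in (18) lie within $3n^{-0.501}$ of $z_0=1$ or $z_0=-1$. Let $r_1=n^{-0.5005}$ and $G(z)=(zI-A)^{-1}B$. The expected number of eigenvalues within $2r_1$ of $z_0$ is $O(r_1/\sigma)=o(1)$, so w.h.p. $G$ is analytic there.

By (10), w.h.p. the average of $\|G\|^{1/2}$ over this disk is at most $\sigma^{-1/2}\log n$. Subharmonicity and Cauchy's estimate give
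$$
\|G'(z)\|\le\frac{C\log^2n}{\sigma r_1},\qquad |z-z_0|\le r_1/2 .
$$
The columns of $G$ span $\ker E$, and $B^\top(zI-A)G=I$. Thus (19) gives $\underline\sigma(G(z_0))\ge c/(\sigma\log n)$. By the derivative bound, this remains true with a smaller $c$ for $|z-z_0|\le3n^{-0.501}$.

Differentiating $EG=0$ gives $E^+UG=-E^+EG'$. Therefore, at these points,
$$
\omega\le\frac{\sqrt m\,\|G'\|}{\underline\sigma(G)}\le\frac{C\log^3n}{r_1}\le\frac2r .
$$
This completes the proof of (18).

### E. Final step

Let $\eta=n^{-0.79}$, $1-\eta\le|z|\le1$, and $z'=1/\bar z$. By (18), $\|\Pi(z)-\Pi(z')\|\le C\eta/r=o(1)$. Since
$$
\ker M(z)=\{(x,B^\top(zI-A)x):x\in\ker E(z)\},
$$
the projectors onto $\operatorname{range}M(z)^*$ and $\operatorname{range}M(z')^*$ also differ by $o(1)$.

Set $W=\operatorname{diag}(Q,R)$ and
$$
H(z)=M(z)W^{-1}M(1/z)^\top=M(z)W^{-1}M(z')^* .
$$
For $y\in\operatorname{range}M(z')^*$, the projection of $W^{-1}y$ onto this range has norm at least $\|y\|/c_0$. Its projection onto $\operatorname{range}M(z)^*$ therefore has norm at least $\|y\|/(2c_0)$. Lemma 3 gives $\|H(z)^{-1}\|\le2c_0\Lambda_0^4$.

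For an optimal trajectory $y$, define the rational functions $\mathcal Y(z)=\sum_{t\ge0}y_tz^{-t}$ and $\pi(z)=\sum_{t\ge0}p_{t+1}z^{-t}$. The dynamics and (11) give
$$
M(z)\mathcal Y=zx_0,\qquad W\mathcal Y=M(1/z)^\top\pi+(p_0,0).
$$
Hence $H(z)\pi(z)=zx_0-(zI-A)Q^{-1}p_0$.

The function $\pi$ has no poles in $|z|\ge1$ because $L$ is stable. The last identity excludes poles in $1-\eta\le|z|\le1$. As $\|x_0\|\le\|p_0\|$, Cauchy's formula gives
$$
\|p_{t+1}\|\le C\Lambda_0^4(1-\eta)^t\|p_0\|. \tag{22}
$$

Next, shift the trajectory of Lemma 3 so that its disturbance $d$ occurs at time $j_1$. Its initial state is then zero. Letting $T\to\infty$ in (12) gives $|d^\top p_{j_1}|\le\Lambda_0^2\|d\|\sqrt{V(x_0)}$ for every $d$. Applying (22) from time $j_1$ yields
$$
\|p_t\|\le C\Lambda_0^6(1-\eta)^{t-j_1-1}\sqrt{V(x_0)},\qquad t>j_1 .
$$
For $t\ge(\alpha_\star+\epsilon)\kappa$, the prefactor is at most $\exp(Cn^{0.2}-cn^{0.21})$. This proves the last inequality of Proposition 1. The other two follow from $P_\star\succeq I$. ∎
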